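# Sharp Universal Convergence Rates of Row-Wise Block Coordinate Descent for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-wise block coordinate descent computes a symmetric nonnegative matrix factorization (SNMF) $M\approx XX^T$ by optimizing one row of $X$ at a time. We ask how slow it can be near an exact positive factorization when the size, the rank, the conditioning and the update order are all chosen adversarially. The answer is an absolute constant. The worst-case factor by which a sweep multiplies the objective is exactly $1/4$ if the order may change between sweeps, and exactly $1/5$ in the long run if the order is fixed. Random permutation achieves $2/11$ or better, so its worst case is strictly better than the cyclic one. For fully parallel updates, the best universal stepsize is $3/4$ and the factor is again $1/4$. The bounds hold in an explicit neighborhood. For rigid factors with zero entries, we show that a single rigidity constant determines the number of sweeps for every ordering rule.

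**Index Terms.** Symmetric nonnegative matrix factorization, block coordinate descent, random permutation, parallel algorithm, worst-case convergence rate.

## I. Introduction

Graph clustering is often carried out by approximating a symmetric similarity matrix $M\in\mathbb R^{n\times n}$ by the Gram matrix of $n$ nonnegative vectors [1]. This leads to the SNMF problem

$$\min_{X\in\mathbb R^{n\times r},\ X\ge0}\ F(X)\triangleq\|XX^T-M\|^2 .$$

Vandaele et al. [2] solve it by entry-wise block coordinate descent (BCD). Shi et al. [3] proposed the vBSUM algorithm, which treats each row of $X$ as a block and solves the row subproblem by an inner loop. They give cyclic, randomly permuted and parallel versions, with convergence to stationary points but without rates. Their observation that the benefit of random permutation is not understood, and their use of a unit stepsize in parallel experiments, suggest the following question.

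*How slow can each version of the row-wise method be near a solution, over all instances?*

Existing theory does not answer this question. Later SNMF analyses such as [4] concern split formulations. Unconstrained row-wise methods are classical in factor analysis [5], and they have been observed to need very few sweeps in graph embedding [6]. The exact local rate of gradient descent depends on the instance [7], while preconditioning removes the dependence on the condition number [8]. Closest in viewpoint is [9], which treats two-block nonsymmetric alternating least squares as subspace correction with moving subspaces. In the symmetric problem, however, a sweep is a product of $n$ noncommuting projections.

For such products, the Xu–Zikatanov identity [10] and its constrained extension [11] express the factor of a given instance as a variational problem. Spectral information alone gives no uniform bound, since the cyclic factor can approach one as the dimension grows, even at bounded condition number [12]. Dimension-free bounds are known for random permutations [13], [14]. The recent bound in [14], for scalar coordinates and strongly convex objectives, is never below $1/2$ per sweep. To our knowledge, no sharp instance-independent rate was known for row-wise symmetric factorization, with or without nonnegativity.

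We obtain the following results.

- Near a positive exact factorization, we determine the worst-case rates for arbitrary orders, a fixed order and parallel updates. We also separate random permutation from the cyclic rule (Table I).
- We extend the one-sweep bound to vBSUM with a finite inner loop. The condition number of $M$ then enters only through the number of inner iterations, which do not access $M$.
- For rigid factors with zeros, we prove matching upper and lower bounds that hold for every ordering rule.

**Table I.** Worst-case local value $\theta_k$ of $\mathbb E\,F(X^k)/F(X^0)$ after $k$ passes

| Update rule | Result | Theorem |
|---|---|---|
| Arbitrary order in each sweep | $\theta_k=4^{-k}$ | 2.1 |
| Fixed cyclic order | $5^{-k}\le\theta_k\le5^{1-k}$ | 2.2 |
| Random permutation | $24^{-k}\le\theta_k\le(2/11)^k$ | 3.1 |
| Fully parallel, optimal stepsize $3/4$ | $\theta_k=4^{-k}$ | 4.1 |

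Sections II–IV treat the deterministic, randomized and parallel rules. Section V considers zero entries, and Section VI concludes.

*Notations.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The matrix $\operatorname{up}(V)$ is the upper triangular part of $V$, including its diagonal part $\operatorname{diag}(V)$. The orthogonal projector onto the range of $X$ is $P_X$. The symbol $O(\cdot)$ hides **absolute** constants only, whereas $o(\cdot)$ refers to a limit at a fixed instance.

## II. Cyclic Row-Wise BCD for SNMF

Throughout, $M$ is positive semidefinite of rank $r$, with smallest nonzero eigenvalue $\sigma^2$ and range $U$. Let $P$ be the orthogonal projector onto $U$, and let $P_\perp=I-P$. The residual at $X$ is $E=XX^T-M$.

### A. The algorithm and its linear model

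Fix all rows but the $i$-th, and consider the set of nonnegative rows that do not increase $F$. An *exact row update* minimizes $F$ over the connected component of this set that contains the current row. The set is compact and semialgebraic, so the result is a local minimizer of the row subproblem. If that subproblem is convex, this is ordinary exact minimization.

A *sweep* updates every row once, in some order. A *parallel pass* computes all $n$ updates from the same $X$, collects the displacements as the rows of $D$, and returns $X+\gamma D$, where $\gamma\in(0,1]$. We call either operation a pass, and write $X^k$ for the iterate after $k$ passes.

**Assumption 2.1.** The initial point satisfies

$$\varepsilon\triangleq\|E^0\|/\sigma^2\le\varepsilon_0,\qquad \min_{i,j}X^0_{ij}>12\,\varepsilon\sigma ,$$

where $\varepsilon_0\le1/10$ is a sufficiently small absolute constant.

The assumption holds near every positive $X_*$ with $M=X_*X_*^T$. For a given update rule, take the supremum of $\mathbb E\,F(X^k)/F(X^0)$ over all $n,r,M,X^0$ that satisfy it with $0<\varepsilon\le\bar\varepsilon$. We define $\theta_k$ as the limit of this supremum as $\bar\varepsilon\downarrow0$.

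The linear model acts on the space $\mathcal T$ of symmetric matrices $R$ with $P_\perp RP_\perp=0$. For $R\in\mathcal T$, write

$$S=PRP,\qquad Y=P_\perp RP,\qquad R=S+Y+Y^T,\qquad \|R\|^2=\|S\|^2+2\|Y\|^2. \tag{1}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $\Pi_i$ be the orthogonal projection onto

$$\mathcal V_i=\{e_iw^T+we_i^T:\ w\in U\}\subset\mathcal T .$$

After relabeling the rows, the models of a sweep and of a parallel pass are, respectively,

$$T=(I-\Pi_n)\cdots(I-\Pi_1)\Pi,\qquad T=\Big(I-\gamma\sum_i\Pi_i\Big)\Pi .$$

They depend on $M$ only through $U$.

Apply the maps $I-\Pi_i$ to a symmetric matrix $R$, either successively or each to $R$ itself. The $i$-th map adds a matrix $e_iw_i^T+w_ie_i^T\in\mathcal V_i$ that makes row $i$ orthogonal to $U$. The matrix $W$ with rows $w_i^T$ therefore satisfies

$$W=WP,\qquad (R+\mathcal LW)P=0, \tag{2}$$

where $\mathcal LV=V+\operatorname{up}(V)^T$ for a sweep and $\mathcal LV=V+\operatorname{diag}(V)$ for a parallel pass. This system is stable uniformly in the dimension.

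**Lemma 2.1.** *For every matrix $V$,*

$$\|V-W\|\le2\|(R+\mathcal LV)P\|+5\|VP_\perp\| .$$

*In particular, $\|W\|\le2\|R\|$. Both bounds remain valid after complexification.*

*Proof.* Both operators satisfy $\|\mathcal LV\|\le2\|V\|$. They also satisfy $\operatorname{Re}\langle\mathcal LV,V\rangle\ge\frac12\|V\|^2$, because $\sum_{i<j}|V_{ij}V_{ji}|\le\frac12\|V\|^2$. Applying the latter inequality to $VP-W$ and using (2) gives

$$\|VP-W\|\le2\|(R+\mathcal L(VP))P\|\le2\|(R+\mathcal LV)P\|+4\|VP_\perp\| .$$

Adding $\|VP_\perp\|$ proves the first bound, and $V=0$ gives the second. ∎

To cover inexact updates as well, call a change $X\to X'$ of row $i$ *$\eta$-accurate* if it does not increase $F$, moves the row by at most $\sigma/2$, and satisfies $\|P_{X'}E'e_i\|\le\eta\|E'-E\|$.

**Lemma 2.2.** *Let $X\ge0$ and $\varepsilon=\|E\|/\sigma^2\le\varepsilon_0$.*

*(a) An exact row update moves the row by at most $4\varepsilon\sigma$. If the new row is positive, the update is $0$-accurate.*

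*(b) If all updates of a pass are $\eta$-accurate with $\eta\le\varepsilon_0$, the new residual satisfies*

$$\|E^+-TE\|=O(\varepsilon+\eta)\,\|E\| .$$

*Proof.* By Weyl's inequality, the smallest singular value of $X$ is at least $3\sigma/4$. Since $P_\perp X=P_\perp EX(X^TX)^{-1}$, we obtain

$$\|P_\perp X\|\le\tfrac43\varepsilon\sigma,\qquad \|P-P_X\|_2=O(\varepsilon),\qquad \|E-\Pi E\|\le\|P_\perp X\|^2=O(\varepsilon)\|E\| . \tag{3}$$

These bounds also hold at every point with a smaller objective value.

Let $X'=X+e_i\delta^T$ with $\|\delta\|\le\sigma/2$. Then

$$E'-E=e_iv^T+ve_i^T,\qquad v=\tfrac12(X+X')\delta,\qquad \|v\|\ge\tfrac\sigma2\|\delta\| . \tag{4}$$

If $F(X')\le F(X)$, then $\|v\|\le\|E'-E\|\le2\|E\|$, so $\|\delta\|\le4\varepsilon\sigma<\sigma/2$. The sublevel set therefore misses the sphere $\|\delta\|=\sigma/2$, which proves the displacement bound. At a positive local minimizer, the row gradient $4X'^TE'e_i$ vanishes. This proves (a).

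For (b), let $V$ have as its rows the vectors $v$ of the $n$ updates. By (3) and (4), $\|VP_\perp\|=O(\varepsilon)\|V\|$. Row $i$ of the residual immediately after update $i$ is exactly row $i$ of $E+\mathcal LV$. Accuracy and (3) then give

$$\|(E+\mathcal LV)P\|\le2\eta\|V\|+O(\varepsilon)\|E+\mathcal LV\| .$$

Lemma 2.1 with $R=E$ yields $\|V-W\|=O(\varepsilon+\eta)(\|E\|+\|V\|)$. Since $\|W\|\le2\|E\|$ and $\varepsilon_0$ is small, it follows that $\|V-W\|=O(\varepsilon+\eta)\|E\|$.

For a sweep, $E^+=E+V+V^T$. For a parallel pass, $E^+=E+\gamma(V+V^T)+O(\|D\|^2)$, and $\|D\|\le2\|V\|/\sigma$ by (4). The last bound in (3) completes the proof. ∎

**Remark 2.1.** Lower bounds also transfer from the model. If $U$ contains a positive vector, it has a basis of positive vectors, which we take as the columns of $X_*$. Put $M=X_*X_*^T$. Every $R\in\mathcal T$ has the form $X_*\Delta^T+\Delta X_*^T$. Starting from $X^0=X_*+s\Delta$, Lemma 2.2 gives $E^k=s\,T_k\cdots T_1R+o(s)$ as $s\to0$, where $T_j$ models pass $j$.

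### B. Sweeps in arbitrary orders

Let $R_0\in\mathcal T$ and $R_1=TR_0$, with parts $S_0,Y_0$ and $S_1,Y_1$ as in (1). Split $W=A+B$, where $B=\operatorname{up}(W)$ and $A$ is strictly lower triangular. Since $R_1=R_0+W+W^T$, the second equation in (2) becomes

$$(R_1-A^T)P=0 .$$

In block form relative to $U\oplus U^\perp$, we therefore have

$$W=\begin{pmatrix}\frac12(S_1-S_0)+K&0\\ Y_1-Y_0&0\end{pmatrix},\qquad A-B=\begin{pmatrix}\frac12(3S_1+S_0)-K&2Y_1^T\\ G&H\end{pmatrix} \tag{5}$$

for a skew-symmetric $K$ and some $G,H$. Define the quadratic forms

$$\begin{aligned}\Phi(R_0,R_1)&=\langle Y_0-3Y_1,\,Y_0+Y_1\rangle-2\langle S_1,\,S_0+S_1\rangle,\\ \Psi(R_0,R_1)&=2\langle Y_1,\,Y_0-Y_1\rangle+\tfrac14\langle S_0+3S_1,\,S_0-S_1\rangle .\end{aligned}$$

**Lemma 2.3.** *If $R_0\in\mathcal T$ and $R_1=TR_0$, then*

$$\Phi(R_0,R_1)\ge0,\qquad \Psi(R_0,R_1)\ge0,\qquad \|R_1\|\le\tfrac12\|R_0\| .$$

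*Proof.* Triangularity in the standard basis gives

$$\|A-B\|^2=\|W\|^2,\qquad \operatorname{Tr}\big((A-B)W\big)=-\|\operatorname{diag}W\|^2,\qquad \operatorname{Tr}A^2=0 .$$

Substituting (5), with $2A=W+(A-B)$, turns these identities into

$$\Phi=\|G\|^2+\|H\|^2,\qquad \Psi=\|K\|^2+\|\operatorname{diag}W\|^2,$$

$$4\|S_1\|^2+4\langle Y_1,\,Y_1-Y_0+G\rangle+\operatorname{Tr}H^2=0 .$$

The first two prove $\Phi,\Psi\ge0$. Expanding squares and using the first and third gives

$$\|R_0\|^2-4\|R_1\|^2=\|S_0+2S_1\|^2+2\|Y_1+G\|^2+2\|H\|^2+\operatorname{Tr}H^2 .$$

The right side is nonnegative because $|\operatorname{Tr}H^2|\le\|H\|^2$. ∎

**Example 2.1.** Let $X_*$ have rows $(2,1),(1,2),(2,1)$, so that $U=\{x:x_1=x_3\}$. Consider symmetric matrices supported on the entries $R_{12},R_{23}$ and their mirror images. These lie in $\mathcal T$. The map $I-\Pi_1$ sets $R_{12}$ to zero, $I-\Pi_3$ sets $R_{23}$ to zero, and $I-\Pi_2$ subtracts their mean from both. The order $1,2,3$ thus maps $(R_{12},R_{23})=(0,1)$ to $(-\frac12,0)$. The order $3,2,1$ then maps this pair to $(0,\frac14)$.

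**Theorem 2.1.** *Under Assumption 2.1, for every sequence of sweep orders, the iterates stay positive and converge to an exact factor of $M$. Moreover,*

$$F(X^k)\le(1+O(\varepsilon))\,4^{-k}F(X^0)\qquad\text{for all }k .$$

*The rate is sharp: $\theta_k=4^{-k}$ for the worst sequence of orders.*

*Proof.* Put $\varepsilon^{(k)}=\|E^k\|/\sigma^2$. By Lemma 2.2(a), the first sweep produces positive rows. Lemmas 2.2(b) and 2.3 give

$$\varepsilon^{(1)}\le\big(\tfrac12+O(\varepsilon)\big)\varepsilon\le\tfrac23\varepsilon,\qquad \min_{i,j}X^1_{ij}>8\varepsilon\sigma\ge12\varepsilon^{(1)}\sigma .$$

Assumption 2.1 is therefore preserved, and $\varepsilon^{(k)}\le(2/3)^k\varepsilon$. The displacements are summable, and $\prod_k(1+O(\varepsilon^{(k)}))=1+O(\varepsilon)$. This proves convergence and the upper bound. Sharpness follows from Remark 2.1 and Example 2.1, with the two orders alternating. ∎

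**Remark 2.2.** Entry-wise BCD admits no such bound. Its linearized updates remove the component along $e_ix_j^T+x_je_i^T$, where $x_j$ is a column of $X_*$. Fix $U$ with $r\ge2$, and let all columns approach one positive vector $x$. If $u\in U$ is orthogonal to $x$, every update fixes $uu^T$ in the limit. The worst-case factor is therefore one.

### C. Sweeps in a fixed order

When the order is fixed, Lemma 2.3 also applies to linear combinations of successive residuals. This yields a two-step Lyapunov function, in the spirit of the quadratic-constraint method of [15].

**Theorem 2.2.** *Under Assumption 2.1, cyclic sweeps in any fixed order satisfy*

$$F(X^k)\le(1+O(\varepsilon))\,5^{1-k}F(X^0)\qquad\text{for all }k .$$

*Conversely, $\theta_k\ge5^{-k}$ for every $k$.*

*Proof.* Let $R_k=T^kR_0$ with $R_0\in\mathcal T$. Set $z_k=\big((-1)^kS_k,\ \sqrt2\,Y_k\big)$, so that $\|z_k\|=\|R_k\|$. Define

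$$h(a,b,c)=\|a\|^2+4\langle a,b\rangle-6\langle a,c\rangle-12\|b\|^2+4\langle b,c\rangle-7\|c\|^2 .$$

Direct expansion gives

$$h(z_k,z_{k+1},z_{k+2})=2\Phi(R_k+R_{k+1},\,R_{k+1}+R_{k+2})+4\Psi(R_k-R_{k+1},\,R_{k+1}-R_{k+2}),$$

which is nonnegative by Lemma 2.3. With $\ell(a,b)=\|a\|^2+\langle a,b\rangle-\|b\|^2$, we also have the identity

$$8\big(\ell(a,b)-5\ell(b,c)\big)=5h(a,b,c)+3\|a-2b+5c\|^2 .$$

Hence $\ell_k\triangleq\ell(z_k,z_{k+1})$ satisfies $\ell_{k+1}\le\ell_k/5$. Since $\|z_{k+1}\|\le\frac12\|z_k\|$, we have $\frac14\|R_k\|^2\le\ell_k\le\frac54\|R_k\|^2$. Therefore

$$\|T^k\|_2^2\le5^{1-k} .$$

For the actual iterates, write $E^{j+1}=TE^j+\xi_j$. Lemma 2.2 and Theorem 2.1 give $\|\xi_j\|=O(\varepsilon4^{-j})\|E^0\|$. Thus

$$\|E^k\|\le5^{(1-k)/2}\|E^0\|\Big(1+O(\varepsilon)\sum_{j\ge0}(\sqrt5/4)^j\Big),$$

which is the upper bound. The lower bound is proved in Appendix A. ∎

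### D. Finitely many inner iterations

The vBSUM algorithm of [3] replaces each exact row update by $I_{\max}$ majorization steps. We use the version in which the majorization constant is the largest eigenvalue of the quadratic term. Let $\kappa=\|M\|_2/\sigma^2$.

**Theorem 2.3.** *Let $n\ge2$ and $M=X_*X_*^T$ with $X_*>0$. Suppose that $\eta\triangleq(\kappa/(\kappa+1))^{I_{\max}}\le\varepsilon_0/3$. In a neighborhood of $X_*$, every vBSUM row update is $3\eta$-accurate, and every vBSUM sweep multiplies $F$ by at most $\frac14+O(\eta)$.*

The proof is in Appendix B. Thus $I_{\max}=O(\kappa)$ gives a local rate independent of $n$, $r$ and $\kappa$. Each inner step costs $O(r^2)$ operations.

## III. Permutation-Based Randomized Row-Wise BCD

Now let each sweep use an independent, uniformly random order. As in the theory of subspace correction [10], we bound the decrease from below by testing the corrections against a decomposition of $R$. Here the test matrices depend on the random update times, which allows us to pass below the cyclic constant.

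**Theorem 3.1.** *Under Assumption 2.1, randomly permuted sweeps satisfy*

$$\mathbb E\,F(X^k)\le(1+O(\varepsilon))\,(2/11)^kF(X^0)\qquad\text{for all }k .$$

*Conversely, $\theta_k\ge24^{-k}$.*

*Proof.* Fix $R\in\mathcal T$ and put $Z=\frac12S+Y$. Then $Z=ZP$ and $R=Z+Z^T$. Let $z_i^T$ be row $i$ of $Z$. Draw independent uniform variables $s_i\in[0,1]$, and update the rows in decreasing order of $s_i$. Define

$$\varphi_i=\tfrac23(1+s_i),\qquad v_i=\varphi_i\,(e_iz_i^T+z_ie_i^T)\in\mathcal V_i .$$

Then $\mathbb E\sum_iv_i=R$.

Let $d_j=e_jw_j^T+w_je_j^T$ be the correction made at row $j$. By Pythagoras, $\sum_j\|d_j\|^2=\|R\|^2-\|TR\|^2$. The residual after update $i$ is orthogonal to $v_i$, so

$$\Big\langle R,\sum_iv_i\Big\rangle=-\sum_j\Big\langle d_j,\sum_{i:\,s_i\le s_j}v_i\Big\rangle=-2\sum_jw_j^Tg_j,$$

where

$$g_j=\sum_{i:\,s_i\le s_j}v_ie_j-s_jYe_j .$$

The last term may be included because $Ye_j\in U^\perp$ and $w_j\in U$. The entries of $g_j$ are

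$$g_{ji}=\varphi_jZ_{ji}+\mathbf 1_{\{s_i<s_j\}}\varphi_iZ_{ij}-s_jY_{ij}\quad(i\ne j),\qquad g_{jj}=2\varphi_jZ_{jj}-s_jY_{jj} .$$

Since $\|d_j\|^2=2\sum_{i\ne j}W_{ji}^2+4W_{jj}^2$, the Cauchy–Schwarz inequality gives

$$\|R\|^4\le\big(\|R\|^2-\mathbb E\|TR\|^2\big)\,Q,\qquad Q\triangleq\mathbb E\sum_j\Big(2\sum_{i\ne j}g_{ji}^2+g_{jj}^2\Big). \tag{6}$$

To evaluate $Q$, write $\chi=\mathbf 1_{\{s_i<s_j\}}$ for $i\ne j$. The required moments are

$$\mathbb E\varphi_j^2=\tfrac{28}{27},\quad \mathbb E\chi\varphi_i^2=\tfrac{11}{27},\quad \mathbb E\chi\varphi_i\varphi_j=\tfrac12,\quad \mathbb Es_j^2=\tfrac13,\quad \mathbb Es_j\varphi_j=\tfrac59,\quad \mathbb E\chi s_j\varphi_i=\tfrac{11}{36}.$$

Hence $\mathbb Eg_{ji}^2=q(Z_{ji},Z_{ij},Y_{ij})$ for $i\ne j$, where

$$q(a,b,y)=\tfrac{28}{27}a^2+\tfrac{11}{27}b^2+ab+\tfrac13y^2-\tfrac{10}9ay-\tfrac{11}{18}by .$$

From the definition of $Z$,

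$$\|Z\|^2=\tfrac14\|S\|^2+\|Y\|^2,\qquad \operatorname{Tr}Z^2=\tfrac14\|S\|^2,\qquad \operatorname{Tr}(ZY)=0,\qquad \langle Z,Y\rangle=\|Y\|^2 .$$

Summing over all pairs, including $i=j$, we obtain

$$2\sum_{i,j}q(Z_{ji},Z_{ij},Y_{ij})=\tfrac{11}9\|R\|^2-\tfrac19\|Y\|^2 .$$

It remains to correct the diagonal terms. With $a=Z_{jj}$ and $y=Y_{jj}$,

$$\mathbb Eg_{jj}^2-2q(a,a,y)=-\tfrac{20}{27}a^2+\tfrac{11}9ay-\tfrac13y^2\le\tfrac{41}{240}y^2\le\tfrac29y^2 .$$

Also, $\sum_jY_{jj}^2\le\|\frac12(Y+Y^T)\|^2=\frac12\|Y\|^2$. Therefore $Q\le\frac{11}9\|R\|^2$, and (6) yields

$$\mathbb E\|TR\|^2\le\tfrac2{11}\|R\|^2 .$$

The bound $\varepsilon^{(k)}\le(2/3)^k\varepsilon$ holds for every realization of the orders. Lemma 2.2 thus gives

$$\mathbb E\big[F(X^{k+1})\mid X^k\big]\le\big(\tfrac2{11}+O((2/3)^k\varepsilon)\big)F(X^k),$$

and the upper bound follows. For the lower bound, the alternating orders of Example 2.1 occur with probability $6^{-k}$ and give the ratio $4^{-k}$. ∎

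**Remark 3.1.** Since $2/11<1/5$, random permutation has a strictly smaller $\theta_k$ than the cyclic rule for every $k\ge1$. Since $24<5^2$, it reduces the asymptotic worst-case number of sweeps by a factor of less than two. We do not claim that $2/11$ is sharp.

## IV. Parallel Row-Wise BCD for SNMF

We next consider the most parallel schedule allowed in [3], in which all rows are updated at once. Its model is governed by the spectrum of $\sum_i\Pi_i$. The upper spectral bound below is the standard one for objectives whose terms involve at most two blocks [16].

**Theorem 4.1.** *For parallel passes with stepsize $\gamma\in(0,1]$,*

$$\theta_1=\max\big\{1-\tfrac23\gamma,\ 2\gamma-1\big\}^2 .$$

*The unique best stepsize is $\gamma=3/4$. For this stepsize, $\theta_k=4^{-k}$, and Assumption 2.1 implies $F(X^k)\le(1+O(\varepsilon))\,4^{-k}F(X^0)$ for all $k$.*

*Proof.* The space $\mathcal V_i$ is supported on row and column $i$, so $\sum_i\|\Pi_iR\|^2\le2\|R\|^2$.

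For a lower bound, take $Z$ as in Section III and put $u_i=e_iz_i^T+z_ie_i^T\in\mathcal V_i$. Then $R=\sum_iu_i$ and

$$\sum_i\|u_i\|^2=\tfrac12\|S\|^2+2\|Y\|^2+\tfrac12\|\operatorname{diag}R\|^2\le\tfrac32\|R\|^2 .$$

Applying Cauchy–Schwarz to $\|R\|^2=\sum_i\langle\Pi_iR,u_i\rangle$ gives $\sum_i\|\Pi_iR\|^2\ge\frac23\|R\|^2$. The spectrum of $\sum_i\Pi_i$ on $\mathcal T$ therefore lies in $[\frac23,2]$.

Both endpoints occur in Example 2.1. The diagonal matrix with entries $1,0,-1$ has eigenvalue $\frac23$, and the matrix with $(R_{12},R_{23})=(1,1)$ has eigenvalue $2$. Lemma 2.2 and Remark 2.1 now give the stated values of $\theta_1$ and $\theta_k$. For $\gamma=3/4$ we have $\|T\|_2\le\frac12$, so the induction in Theorem 2.1 applies unchanged. ∎

**Remark 4.1.** The unit stepsize used in the experiments of [3] is exactly the point at which uniform contraction is lost if all rows are selected simultaneously.

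## V. Factors With Zero Entries

Let $M=X_*X_*^T$, where $X_*\ge0$ has rank $r$ and may have zero entries. Define

$$\mathcal K=\{\Delta X_*^T:\ \Delta_{ij}\ge0\text{ whenever }(X_*)_{ij}=0\},\qquad \mu=\min_{0\ne Z\in\mathcal K}\frac{\|Z+Z^T\|^2}{2\|Z\|^2}.$$

We have $\mu>0$ exactly when no nonzero skew-symmetric $\Omega$ makes $X_*\Omega$ a feasible direction. This is the infinitesimal rigidity of Krone and Kubjas [17]. Rescaling the columns of $X_*$ does not change $\mu$.

General relations between block Gauss–Seidel contraction and quadratic growth appear in [11]. For SNMF they hold with absolute constants, in both directions.

**Theorem 5.1.** *Suppose that $\mu>0$.*

*(a) For every sweep order, $F(X^1)\le\big(\frac1{1+\mu}+o(1)\big)F(X^0)$ as $X^0\to X_*$ with $X^0\ge0$.*

*(b) There is a feasible direction $\Delta$ such that, for $X^0=X_*+s\Delta$, every $k\le1/\mu$ and every sequence of orders,*

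$$\liminf_{s\downarrow0}\frac{F(X^k)}{F(X^0)}\ge\Big(\frac{1-k\mu}{1+k\mu}\Big)^2 .$$

*Proof.* For $X=X_*+\Delta$, put $Z=\Delta X_*^T$ and $R=Z+Z^T$. Near $X_*$, feasibility is equivalent to $Z\in\mathcal K$, and $\mu>0$ implies $F(X)=(1+o(1))\|R\|^2$.

The quadratic $\|R\|^2$ is strongly convex in each row, and its gradient differs from that of $F$ by $o(\|\Delta\|)$. By Lemma 2.2(a) and first-order optimality, an exact row update therefore agrees with row minimization of this quadratic over $\mathcal K$, up to $o(\|\Delta\|)$. The latter map is Lipschitz and positively homogeneous. It thus suffices to prove both claims for the quadratic.

Let $Z_k$ and $R_k$ be its iterates, and let $W_k=Z_{k+1}-Z_k$. Each row minimization decreases $\|R\|^2$ by at least the squared norm of the change in $R$. Hence

$$\|R_k\|^2-\|R_{k+1}\|^2\ge2\|W_k\|^2 . \tag{7}$$

Let $A$ be the strictly lower triangular part of $W_0$. Since $\mathcal K$ is a product of row cones, summing the complementarity conditions of the $n$ updates gives $\langle R_1-A^T,Z_1\rangle=0$. Consequently,

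$$\tfrac12\|R_1\|^2=\langle A^T,Z_1\rangle\le\|W_0\|\,\|R_1\|/\sqrt{2\mu}.$$

Thus $\mu\|R_1\|^2\le2\|W_0\|^2$, which together with (7) proves (a).

For (b), let $Z_0$ attain $\mu$, and put $\rho=\|R_k\|/\|R_0\|$. By (7), $\|Z_k-Z_0\|^2\le\frac k2(1-\rho^2)\|R_0\|^2$. Combining this with

$$\|R_k\|\ge\sqrt{2\mu}\,\big(\|Z_0\|-\|Z_k-Z_0\|\big)$$

gives $1-\rho\le\sqrt{k\mu(1-\rho^2)}$. Hence $\rho\ge(1-k\mu)/(1+k\mu)$. ∎

Halving the residual near $X_*$ therefore takes $\Theta(1+1/\mu)$ sweeps from the worst starting direction. This holds for every ordering rule, including random and adaptive ones.

**Remark 5.1.** The constant $\mu$ can be arbitrarily small, so positivity cannot simply be dropped from Theorem 2.1. Let $X_*$ have rows $(1,0)$ and $(0,1)$, followed by $m$ copies each of $(2,1)$ and $(1,2)$. The first two rows force $\mu>0$. Take $\Delta=X_*\Omega$ with $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and set its first two rows to zero. Then $\|Z\|^2\ge18m^2$ and $\|Z+Z^T\|^2=O(m)$, so $\mu=O(1/m)$.

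**Remark 5.2.** Hard clusterings, in which every row of $X_*$ has exactly one nonzero entry, retain the serial upper bounds of Table I as $X^0\to X_*$. In the quadratic model, each entry of $R$ between different clusters is a sum of two nonnegative terms. One sweep therefore sets all off-cluster variables to zero. Each diagonal block evolves independently by the model of Section II with $r=1$.

## VI. Conclusions

Near a positive exact factorization, row-wise BCD for SNMF has worst-case rates that do not depend on the size, the rank or the conditioning of the problem. The sharp factors are $1/4$ for arbitrary orders, $1/5$ for a fixed order, and $1/4$ for optimally damped parallel updates. Random permutation gives a strict but bounded improvement. At rigid factors with zeros, the rate is set by the rigidity constant. The analysis is local and assumes that $M$ has rank $r$. The exact constant for random permutation, which lies between $1/24$ and $2/11$, remains open.

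## Appendix A: The Lower Bound in Theorem 2.2

We construct approximate eigenvectors of the complexified operator $T$ for $\lambda=1/(1-2\mathrm i)$, which has modulus $5^{-1/2}$. Transposition below does not include conjugation.

*1) Reduction.* Let $\Theta=P\Theta P_\perp$ be a complex matrix, and put $N_0=\mathrm i\Theta+\Theta^T$. Suppose that $N$ is strictly upper triangular, and let $\delta=\|N-N_0\|$. Set

$$R=(1-2\mathrm i)(\Theta+\Theta^T),\qquad V=N^T+\mathrm iN,\qquad V_0=N_0^T+\mathrm iN_0=2\mathrm i\Theta^T .$$

Then $\mathcal LV=V+\mathrm iN^T$, while

$$V_0P_\perp=0,\qquad (R+V_0+\mathrm iN_0^T)P=0,\qquad R+V_0+V_0^T=\lambda R .$$

Hence $\|VP_\perp\|\le2\delta$ and $\|(R+\mathcal LV)P\|\le3\delta$. Lemma 2.1 gives $\|W-V_0\|\le18\delta$, so $\|TR-\lambda R\|\le36\delta$. Since $\|T\|_2\le1$ and $\|R\|\ge\|\Theta\|$, telescoping yields

$$\|T^k\|_2\ge5^{-k/2}-36k\,\delta/\|\Theta\| . \tag{8}$$

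Complexification preserves the operator norm. It remains to make $\delta/\|\Theta\|$ arbitrarily small.

*2) A nearly symmetric nilpotent matrix.* We use the classical example behind the unboundedness of triangular truncation in the nuclear norm [18]. Let $L$ be the $m\times m$ matrix with ones strictly above the diagonal and zeros elsewhere. With $\Omega$ as in Remark 5.1, put $\Gamma=L\otimes\Omega$, so that $\Gamma^m=0$. Its symmetric and skew-symmetric parts are

$$\Gamma_s=\tfrac12(L-L^T)\otimes\Omega,\qquad \Gamma_a=\tfrac12(L+L^T)\otimes\Omega .$$

Since $L+L^T=\mathbf 1\mathbf 1^T-I$, we have $\|\Gamma_a\|_*=2(m-1)$. For each $\zeta$ with $\zeta^m=-1$, the vector $(\zeta^j)_j$ is an eigenvector of $L-L^T$ with eigenvalue $(1+\zeta)/(1-\zeta)$. Therefore

$$\|\Gamma_s\|_*=\sum_{j=1}^m\Big|\cot\frac{(2j-1)\pi}{2m}\Big|\ge c\,m\log m$$

for an absolute constant $c>0$.

*3) Construction.* Take a real spectral decomposition $\Gamma_s=\sum_j\tau_ju_ju_j^T$ and a real singular value decomposition $\Gamma_a=\sum_j\beta_jp_jq_j^T$. Enlarge $\mathbb R^{2m}$ by mutually orthogonal planes $\mathcal E_j$ and $\mathcal E_j'$, for $1\le j\le2m$. Let $\omega_j$ and $\omega_j'$ be the vectors $(1,\mathrm i)^T/\sqrt2$ in their complexifications. Thus $\omega_j^T\omega_j=0$ and $\omega_j^T\bar\omega_j=1$, and likewise for $\omega_j'$.

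Let $U$ be spanned by the vectors $u_j$ with $\tau_j\ge0$ and the planes $\mathcal E_j$ with $\tau_j<0$. Define

$$\Theta=\sum_{\tau_j\ge0}\sqrt{\tau_j}\,u_j\omega_j^T+\sum_{\tau_j<0}\sqrt{|\tau_j|}\,\omega_ju_j^T,\qquad N=N_0+\sum_j\sqrt{\beta_j}\,\big(\mathrm i\,p_j\omega_j'^T+\omega_j'q_j^T\big).$$

Then $\Theta=P\Theta P_\perp$, $\|\Theta\|^2=\|\Gamma_s\|_*$ and $\delta^2=2\|\Gamma_a\|_*$. Hence $\delta/\|\Theta\|=O(1/\sqrt{\log m})$.

*4) Choice of coordinates.* Both $N$ and $\bar N$ map $\mathbb C^{2m}$ into the added planes, and the added planes into $\mathbb C^{2m}$. On $\mathbb C^{2m}$, multiplication gives

$$NN=\bar N\bar N=0,\qquad N\bar N=\mathrm i\Gamma,\qquad \bar NN=-\mathrm i\Gamma .$$

Every product of $2m+1$ factors from $\{N,\bar N\}$ therefore vanishes. The same is then true for $\{\operatorname{Re}N,\operatorname{Im}N\}$.

Let $\mathcal N_j$ be the common real kernel of all products of $j$ of these two real matrices, with $\mathcal N_0=\{0\}$. These subspaces increase to the whole space, and both matrices map $\mathcal N_j$ into $\mathcal N_{j-1}$. In a real orthonormal basis adapted to this chain, $N$ is strictly upper triangular. We take this basis as the standard one, so that (8) applies.

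Finally, $\|T^k\|_2$ depends continuously on $U$ and is invariant under sign changes of the coordinates. After an arbitrarily small perturbation, $U$ contains a vector with no zero entry. After sign changes, it contains a positive vector. Remark 2.1 and (8), with $m\to\infty$, give $\theta_k\ge5^{-k}$. ∎

## Appendix B: Proof of Theorem 2.3

Let $x_j^T$ denote row $j$ of $X$, and fix $i$. Put

$$G_i=\sum_{j\ne i}x_jx_j^T,\qquad q_i=\sum_{j\ne i}M_{ij}x_j,\qquad \nu=\lambda_{\max}(G_i).$$

One inner step of [3] maps $\tilde x$ to the minimizer over $x\ge0$ of

$$\|x\|^4+2(\nu-M_{ii})\|x\|^2-4b^Tx,\qquad b=q_i+(\nu I-G_i)\tilde x .$$

At $X_*$ we have $b=\nu x_i>0$. Near $X_*$, the minimizer is therefore the unique positive multiple of $b$ that satisfies $(\|x\|^2+\nu-M_{ii})x=b$. Its derivative with respect to $\tilde x$ depends continuously on all the data. At $X_*$, this derivative equals $I-J^{-1}H$, where

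$$J=\nu I+2x_ix_i^T,\qquad H=G_i+2x_ix_i^T=X_*^TX_*+x_ix_i^T .$$

Here $H\succ0$ is the row Hessian of $F/4$. Hence the row subproblem has a unique stationary point $\hat x$ near row $i$ of $X_*$, and the inner step fixes $\hat x$.

Since $H\preceq J\preceq(\kappa+1)H$, the derivative has norm at most $\kappa/(\kappa+1)$ with respect to $\|x\|_H=(x^THx)^{1/2}$. The output $x'$ of $I_{\max}$ steps started at $x$ thus satisfies

$$\|x'-\hat x\|_H\le(\eta+o(1))\|x-\hat x\|_H\qquad\text{as }X\to X_* .$$

The row gradient of $F/4$ at the output is $X'^TE'e_i=(H+o(1))(x'-\hat x)$. Using $H\preceq2X_*^TX_*$ and (4), we obtain

$$\|P_{X'}E'e_i\|\le(\sqrt2+o(1))\|x'-\hat x\|_H,\qquad \|E'-E\|=(\sqrt2+o(1))\|x'-x\|_H .$$

The first quantity is therefore at most $\eta/(1-\eta)+o(1)\le3\eta$ times the second. Majorization steps do not increase $F$, and the displacement tends to zero as $X\to X_*$. The update is thus $3\eta$-accurate. Shrinking the neighborhood so that $\varepsilon\le\eta$, and applying Lemmas 2.2(b) and 2.3, completes the proof. ∎
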